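# Inertial Mirror Descent in Lipschitz Star-Convex Problems: The Price of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far convexity can be relaxed in Nazin's inertial mirror descent (IMD), whose error bound holds at the query points themselves. In continuous time, star-convexity suffices. In discrete time it suffices if one random number is drawn per step.

The main results are lower bounds for all deterministic methods. They concern continuously differentiable, 1-Lipschitz, star-convex functions on the Euclidean unit ball of $\mathbb R^N$, with no bound on curvature. Even if function values are available, the worst-case error at the query points cannot tend to zero uniformly in $N$. If its lower limit is zero, its upper limit is at least $((\sqrt5-1)/2)^{5/2}$, and this constant is sharp. In a fixed dimension $N\ge3$, the best exponent of decay lies between $1/N$ and $8/(N-2)$. If a separate output is allowed but only gradients are observed, the optimal error after $T$ queries has order $T^{-1/4}$ for $N\ge3T+2$.

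## 1. The idea: what the continuous method uses

Let $f:\mathbb R^N\to\mathbb R$ be continuously differentiable, with minimum point $x^*$ and minimal value $f^*$. Let $W$ be a continuously differentiable convex function with $W(0)=0$ and conjugate $V$. The continuous IMD method of [1] is
$$\dot\zeta=-\nabla f(x),\qquad t\dot x+x=\nabla W(\zeta),\qquad \zeta(0)=0 .$$
Along any solution,
$$\frac{d}{dt}\Big[t\,(f(x)-f^*)+W(\zeta)-\langle\zeta,x^*\rangle\Big]=f(x)-f^*-\langle\nabla f(x),x-x^*\rangle .$$
Hence the bound $f(x(t))-f^*\le V(x^*)/t$, proved in [1] for convex $f$, needs only
$$f(x)-f^*\le\langle\nabla f(x),x-x^*\rangle\quad\text{for all }x. \tag{1}$$
This condition is *star-convexity* [2]. Differentiation along rays shows that it is equivalent to
$$f(x^*+\lambda d)-f^*\le\lambda\,\big(f(x^*+d)-f^*\big),\qquad d\in\mathbb R^N,\quad 0\le\lambda\le1. \tag{2}$$

For convex losses, the discrete algorithm of [1] has error $O(t^{-1/2})$. It needs no additional averaging, no function values and no Lipschitz constant of the gradient. Can some discrete method keep these properties under (1) alone?

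The difficulty is the chain rule used above. Convexity replaces it by an inequality between consecutive iterates. A random query point restores it in expectation. A deterministic method under (1) has neither substitute, and the function may rise along a direction that every observed gradient declares to be downhill. By (2) a descending path to $x^*$ always exists, but it can be hidden.

**Remark 1 (earlier work).** For convex functions, guarantees at all query points were also obtained by Nesterov and Shikhman [3] and Cutkosky [4]. Kornowski and Shamir [5] showed that the subgradient method with predetermined, horizon-free steps must lose a polylogarithmic factor. Our lower bounds concern a larger class of functions and cover every deterministic method.

For star-convex functions with Lipschitz gradient, dimension-free accelerated rates are obtained by line search [6] or by random times [7]. Lee and Valiant [8] treat very irregular star-convex functions by a randomized cutting-plane method.

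The closest results concern approximate stationary points of general Lipschitz functions. Taking the gradient at a random point of a segment gives dimension-free rates for that task [9, 10], and Theorem 1 below borrows this device. Jordan et al. [11] and Tian and So [12] exclude deterministic dimension-free rates for it by planting misleading gradients near the queries. We use that idea too. Here, however, each planted value constrains the function on a whole ray, and deterministic minimization with function values and a separate output is easy (Remark 2). □

## 2. Optimization problem

Except in Theorem 1, $X$ is the Euclidean unit ball of $\mathbb R^N$. Let $\mathcal F_N$ consist of the continuously differentiable functions $f:\mathbb R^N\to\mathbb R$ with $\|\nabla f\|\le1$ that satisfy (1) for a minimum point $x^*\in X$. For radius $R$ and Lipschitz constant $L$, all errors below are multiplied by $LR$.

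A *deterministic method* chooses each query $y_t\in X$, $t\ge1$, as an arbitrary function of $N$ and the earlier answers $(f(y_i),\nabla f(y_i))$, $i<t$. Its errors without additional averaging are
$$\Delta_t(N)=\sup_{f\in\mathcal F_N}\big(f(y_t)-f^*\big),\qquad \overline\Delta_t=\sup_N\Delta_t(N).$$

A *gradient-only* method does not see the values $f(y_i)$. The IMD algorithm with exact gradients is of this kind, for any proxy function and predetermined parameters. Put
$$\mathcal E_T(N)=\inf\ \sup_{f\in\mathcal F_N}\big(f(\hat x)-f^*\big),$$
where the infimum is over deterministic gradient-only methods that make $T$ queries and then output a point $\hat x\in X$. Any form of averaging is allowed here.

## 3. Randomized algorithm IMD. Main results

For the first theorem, let $X$ be any convex compact set and $\|\cdot\|$ any norm. We keep the assumption of [1].

**Assumption (L).** *The function $V:X\to\mathbb R_+$ is convex. There is $\alpha>0$ such that, for every $\beta>0$, the function $W_\beta(\zeta)=\sup_{x\in X}\{-\langle\zeta,x\rangle-\beta V(x)\}$ has a gradient that is $(\alpha\beta)^{-1}$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$.*

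Let $u_t(\cdot)$ be i.i.d. stochastic gradients with $\mathbb Eu_t(x)=\nabla f(x)$ and $\mathbb E\|u_t(x)\|_*^2\le L^2$ on $X$. Let $\theta_t$ be uniform on $(0,1)$, independent of each other and of the $u_t$. Put $\beta_t=\beta_0\sqrt{t+1}$ with $\beta_0>0$, and $\zeta_0=0$. For $t\ge0$ define
$$z_t=-\nabla W_{\beta_t}(\zeta_t),\qquad x_t=\frac{t\,x_{t-1}+z_t}{t+1}, \tag{3}$$
$$y_{t+1}=\frac{t\,x_{t-1}+\theta_tz_t}{t+\theta_t},\qquad \zeta_{t+1}=\zeta_t+u_{t+1}(y_{t+1}). \tag{4}$$
The choice $\theta_t\equiv1$ would give the algorithm of [1].

**Theorem 1.** *Let (L) hold. Let $f$ be continuously differentiable and satisfy (1) on $X$, where $x^*$ minimizes $f$ on $X$. Then for all $t\ge0$,*
$$\mathbb Ef(x_t)-f^*\le\Big(\beta_0V(x^*)+\frac{L^2}{\alpha\beta_0}\Big)\frac1{\sqrt{t+1}} .$$

We now return to the setting of Section 2.

**Corollary 1.** *Let $f\in\mathcal F_N$, $u_t=\nabla f$, $V(x)=\|x\|^2/2$, $\beta_0=\sqrt2$ and $0<p<1$. With probability at least $1-p$,*
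$$f(y_t)-f^*\le\frac{4+4\sqrt{\ln((t+1)/p)}}{\sqrt t}\qquad\text{for all }t\ge1.$$

The next two theorems show that the random numbers cannot be removed. Put
$$\kappa=\max_{0\le s\le1}\frac{s\sqrt{1-s^2}}{1+s}=\Big(\frac{\sqrt5-1}2\Big)^{5/2}=0.3002\ldots$$
The logarithmic derivative of the fraction is $1/s-1/(1-s^2)$, so the maximum is attained at $s=(\sqrt5-1)/2$.

**Theorem 2.** *(a) Let $0<\ell<1$, $1\le n<T$ and $N\ge T+3$. Every deterministic method satisfies*
$$\max_{n<t\le T}\Delta_t(N)\ge\ell^2\kappa\qquad\text{or}\qquad\Delta_T(N)\ge\ell(1-\ell)2^{-n}.$$
*Consequently, $\liminf\overline\Delta_t=0$ implies $\limsup\overline\Delta_t\ge\kappa$. In particular, $\overline\Delta_t$ never tends to zero.*

*(b) For every $\kappa'>\kappa$, some deterministic method has $\liminf\overline\Delta_t=0$ and $\limsup\overline\Delta_t\le\kappa'$.*

**Theorem 3.** *Fix $N\ge3$.*

*(a) No deterministic method has $\Delta_t(N)=O(t^{-a})$ with $a>8/(N-2)$.*

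*(b) Some deterministic method has $\Delta_t(N)\le36\,t^{-1/N}$ for all $t$.*

Thus for $N\ge19$ the rate $t^{-1/2}$ at the query points is deterministically unattainable, even with a constant depending on $N$. For gradient-only methods, a separate output restores dimension-free convergence, but with only half of the exponent.

**Theorem 4.** *For $T\ge1$ and $N\ge3T+2$,*
$$\tfrac1{43}\,T^{-1/4}\le\mathcal E_T(N)\le150\,T^{-1/4}.$$
*The upper bound holds in every dimension.*

**Remark 2.** With both function values and a separate output, the best point of the projected subgradient method has error at most $T^{-1/2}$, since the usual proof needs only (1). In high dimension this order is optimal already for convex functions [13]. □

**Remark 3.** Our hard functions depend on the method and on the time considered. They have a unique minimum point. They are affine near each answered query, so higher derivatives would not help. The modulus of continuity of their gradients is not controlled. We do not determine the exact exponent in Theorem 3. □

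## 4. Proofs

### 4.1. Proof of Theorem 1 and Corollary 1

Recall that $z_t\in X$. On $[t,t+1]$, the curve $x(s)=(t\,x_{t-1}+(s-t)z_t)/s$ solves $s\dot x+x=z_t$. By (1),
$$\frac d{ds}\big[s\,(f(x(s))-f^*)\big]\le\langle\nabla f(x(s)),z_t-x^*\rangle .$$
Put $\xi_t=\langle u_{t+1}(y_{t+1}),z_t-x^*\rangle$. Let $\mathbb E_t$ denote expectation given the history before $\theta_t$ is drawn. Since $y_{t+1}=x(t+\theta_t)$, the right side above has integral $\mathbb E_t\xi_t$ over $[t,t+1]$. Therefore
$$(t+1)\big(f(x_t)-f^*\big)\le\sum_{i=0}^t\mathbb E_i\xi_i. \tag{5}$$

Next comes the standard dual averaging estimate [14]. By (L),
$$W_{\beta_i}(\zeta_{i+1})\le W_{\beta_i}(\zeta_i)-\langle u_{i+1}(y_{i+1}),z_i\rangle+\frac{\|u_{i+1}(y_{i+1})\|_*^2}{2\alpha\beta_i}.$$
Since $V\ge0$, the function $W_\beta$ is nonincreasing in $\beta$, and $W_\beta(0)\le0$. Also $-W_\beta(\zeta)\le\langle\zeta,x^*\rangle+\beta V(x^*)$. Summation gives
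$$\sum_{i=0}^t\xi_i\le\beta_tV(x^*)+\sum_{i=0}^t\frac{\|u_{i+1}(y_{i+1})\|_*^2}{2\alpha\beta_i}. \tag{6}$$
Take expectations and use $\sum_{i=0}^t(i+1)^{-1/2}\le2\sqrt{t+1}$. This proves the theorem.

In the setting of the corollary, (5) and (6) give
$$t\,(f(x_{t-1})-f^*)\le\sqrt{2t}+M_t,\qquad M_t=\sum_{i<t}(\mathbb E_i\xi_i-\xi_i).$$
As $|\xi_i|\le2$, the Azuma–Hoeffding inequality shows that $M_t>\sqrt{8t\ln(t(t+1)/p)}$ has probability at most $p/(t(t+1))$. Sum these probabilities and use $\|y_t-x_{t-1}\|\le2/t$. □

### 4.2. Planting gradients

Call $F$ *conic with vertex $x^*$* if $F>0$ away from $x^*$ and $F(x^*+\lambda d)=\lambda F(x^*+d)$ for all $d$ and all $\lambda\ge0$.

**Lemma.** *Let $F$ be conic with vertex $x^*\in X$ and have Lipschitz constant less than 1. Let $y_1,\dots,y_m\ne x^*$ lie on distinct rays from $x^*$. Suppose that $\|g_i\|<1$ and*
$$F(y_i)\le\langle g_i,y_i-x^*\rangle,\qquad i\le m. \tag{7}$$
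*Then for each $\eta>0$ there is $f\in\mathcal F_N$, with unique minimum point $x^*$, such that $|f-F|\le\eta$ on $X$ and*
$$f(x)=F(y_i)+\langle g_i,x-y_i\rangle\quad\text{near each }y_i.$$

*Proof.* Move the origin to $x^*$. Let $\ell<1$ bound all $\|g_i\|$ and the Lipschitz constant of $F$. Consider the property
$$G(\lambda x)\le\lambda G(x),\qquad 0\le\lambda\le1. \tag{8}$$
It holds for positively homogeneous functions and is preserved by maxima and minima. By (7), it also holds for $l_i(x)=F(y_i)+\langle g_i,x-y_i\rangle$.

For small $\sigma>0$, put
$$b_i(x)=\sigma\Big(\frac{\langle y_i,x\rangle}{\|y_i\|}-(1-\sigma)\|x\|\Big)_+ .$$
The convex cones $\{b_i>0\}$ are then disjoint. Define
$$G=\max\{F-b_i,\ \min\{l_i,F+b_i\}\}$$
on the $i$th cone, and $G=F$ elsewhere. The formulas agree on the boundaries, so $G$ is $(\ell+2\sigma)$-Lipschitz. Each ray is governed by one formula, so (8) holds. Moreover, $|G-F|\le\sigma\|x\|$, and $G=l_i$ near $y_i$.

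Let $\omega$ have a smooth symmetric density supported in the unit ball. For small $\sigma'\in(0,\sigma]$, put
$$G_1(x)=\mathbb E\,G(x+\sigma'\|x\|\omega).$$
This function is smooth away from zero, satisfies (8), and equals $l_i$ near $y_i$. Also $|G_1-F|\le2\sigma\|x\|$. For small $\sigma$ it is 1-Lipschitz and positive away from zero.

Finally, take $\sigma<\min_iF(y_i)$ and set $f=\phi\circ G_1$, where $\phi(s)=(s^2+\sigma^2)/(2\sigma)$ on $[0,\sigma]$ and $\phi(s)=s$ afterwards. Since $\phi'(0)=0$, the function $f$ is continuously differentiable. Since $\phi$ is convex, increasing and 1-Lipschitz, $f$ satisfies (2) and $\|\nabla f\|\le1$. On $X$ we have $|f-F|\le5\sigma$. □

In each lower bound we invent answers and then realize them by the lemma. A repeated point always receives its earlier answer. The method is deterministic, so it makes the same queries on the resulting $f$. Since $\eta$ is arbitrary, the worst-case error at its next query or output $y$ is at least $F(y)$.

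Theorems 2(a) and 3(a) use the same *opening* of $n$ steps. Put
$$\varepsilon=\ell(1-\ell)2^{-n},$$
and start with the interval $[-(1-\ell),1-\ell]$. If the first coordinate of $y_t$ is at least the current midpoint, answer $g_t=\ell e_1$ and keep the lower half. Otherwise answer $g_t=-\ell e_1$ and keep the upper half. Always announce the value $\varepsilon$.

Let $b$ be the final midpoint and $\Pi=\{x:\langle e_1,x\rangle=b\}$. Then
$$\langle g_t,y_t-x\rangle\ge\varepsilon\qquad\text{for }t\le n,\ x\in\Pi. \tag{9}$$

### 4.3. Proof of Theorem 2

**(a)** Let $s=(\sqrt5-1)/2$ and $c=\sqrt{1-s^2}$. After the opening, choose a unit vector $e$ orthogonal to $e_1,y_1,\dots,y_n$. For $t>n$, answer with the value and gradient
$$v_t=\varepsilon+\ell s\langle e,y_t\rangle_+,\qquad g_t=-\ell e.$$
Let $\tau$ be the first $t\in(n,T]$ with $v_t\ge\ell^2\kappa$, or $\tau=T$ if there is none. The query $y_\tau$ is left unanswered.

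Choose a unit vector $w$ orthogonal to $e_1,e,y_1,\dots,y_\tau$, and put
$$x^*=be_1+\ell(ce+sw)\in X\cap\Pi,$$
$$F(x)=\ell\,\langle se-cw,x\rangle_++\varepsilon\max\Big\{\frac{\langle w,x^*-x\rangle}{\ell s},\ \frac{\|x-x^*\|}2\Big\}.$$
Since $\langle se-cw,x^*\rangle=0$, the function $F$ is conic with vertex $x^*$. Its Lipschitz constant is at most $\ell+\varepsilon/(\ell s)<1$.

On $X\cap w^\perp$ the maximum equals 1. Thus $F$ takes the announced values, and $F(y_\tau)=v_\tau$. Distinct queries lie on distinct rays because $x^*\notin w^\perp$.

For the opening, (7) follows from (9). For a new query with $n<t<\tau$, we have $\langle e,y_t\rangle<\ell\kappa/s$. Hence
$$\langle g_t,y_t-x^*\rangle=\ell\big(\ell c-\langle e,y_t\rangle\big)>\ell^2(c-\kappa/s)=\ell^2\kappa>v_t .$$
The lemma gives $\Delta_\tau(N)\ge v_\tau$, which proves the alternative.

If $\liminf\overline\Delta_t=0$, then for any $n$ and $\ell$ we can choose $T>n$ with $\overline\Delta_T<\varepsilon$. It follows that $\sup_{t>n}\overline\Delta_t\ge\ell^2\kappa$. Let $n\to\infty$ and $\ell\to1$.

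**(b)** Choose $\gamma_k>0$ with $\sum\gamma_k=\infty$ and $R^2:=1+\sum\gamma_k^2\le(\kappa'/\kappa)^2$. Write $\pi_K$ for projection onto $K$, and put
$$l_y(x)=f(y)+\langle\nabla f(y),x-y\rangle.$$
First query $p_1=0$. Round $k$ starts with
$$\bar f_k=\min_{i\le k}f(p_i),\qquad q=\pi_X\big(p_k-\gamma_k\nabla f(p_k)\big),\qquad K=X,$$
and proceeds as follows.

1. Put $z=\pi_K(q)$. Query points of $[q,z]$ in order, from $q$ to $z$, with spacing at most $\gamma_k$.
2. As soon as a query $y$ has $l_y(z)>\bar f_k+\gamma_k$, replace $K$ by $K\cap\{l_y\le\bar f_k\}$ and return to step 1.
3. If no query, including $z$, causes such a cut, end the round with $p_{k+1}=z$.

By (1), $l_y(x^*)\le f^*$, so always $x^*\in K$. A cut moves $z$ by at least $\gamma_k$. By the projection inequality, it therefore raises $\|z-q\|^2$ by at least $\gamma_k^2$. Thus the length of the round is bounded in terms of $\gamma_k$ alone. Repeat the query $p_{k+1}$ to make this length depend only on $k$.

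We have $f(p_{k+1})\le\bar f_k+\gamma_k$ and
$$\|p_{k+1}-x^*\|^2\le\|q-x^*\|^2\le\|p_k-x^*\|^2-2\gamma_k(f(p_k)-f^*)+\gamma_k^2 .$$
Hence $\|q-x^*\|\le R$ and $\bar f_k-f^*\le R^2/(2\sum_{i\le k}\gamma_i)$. Consequently $\bar f_k$, $f(p_k)$ and $f(q)$ all equal $f^*+o(1)$, uniformly in $f$ and $N$. The ends of the rounds give $\liminf\overline\Delta_t=0$.

Now consider a query $y\ne q$ on $[q,z]$. Let $\vartheta$ be the angle between $z-q$ and $x^*-q$. The projection inequality gives $\|z-q\|\le\|x^*-q\|\cos\vartheta$. The perpendicular from $y$ therefore meets the segment $[q,x^*]$, on which $f\le f(q)$ by (2). Thus
$$f(y)\le f(q)+\|y-q\|\sin\vartheta.$$
The preceding point of the walk caused no cut, so also
$$f(y)\le\bar f_k+\|z-y\|+3\gamma_k.$$
Average these inequalities with weights proportional to $1$ and $\sin\vartheta$:
$$f(y)-f^*\le R\,\frac{\cos\vartheta\sin\vartheta}{1+\sin\vartheta}+o(1)\le\kappa'+o(1).\qquad\square$$

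### 4.4. Proof of Theorem 3

**(a)** Put $k=N-2$. Suppose that $\Delta_t(N)\le Bt^{-a}$ for all $t$, with $a>8/k$. Constants $C$ below depend only on $N,B,a$. Run the opening with $\ell=1/2$ and large $n$, and put
$$P=\{y_1,\dots,y_n\},\qquad\rho=\tfrac1{10}n^{-1/(N-1)},\qquad\delta=(Bn^{-a})^{1/2}.$$
For large $n$ we have $\varepsilon\le\delta^2\le\delta\le\rho$.

*The answers.* Since $n(4\rho)^{N-1}<2^{-(N-1)}$, comparison of volumes gives $o\in\Pi$ with $\|o-be_1\|\le1/2$ and $\operatorname{dist}(o,P)\ge4\rho$. Let $D\subset X$ be the ball in $\Pi$ with centre $o$ and radius $\rho$. Define
$$r(x)=\min\{\delta,\operatorname{dist}(x,P)\},\qquad v(x)=\varepsilon+r(x)^2 .$$
For $t>n$, answer with value $v(y_t)$ and gradient
$$g_t=\frac{y_t-o}{2\|y_t-o\|}.$$
Stop, without answering, at the first $\tau>n$ with $v(y_\tau)>B\tau^{-a}$. Such a time exists because $v\ge\varepsilon$.

For $n<t<\tau$ we have $v(y_t)<\delta^2$. Hence $\operatorname{dist}(y_t,P)<\rho$ and $\|y_t-o\|\ge3\rho$. For a new query this gives
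$$\langle g_t,y_t-x\rangle\ge\rho\ge v(y_t),\qquad x\in D. \tag{10}$$

*Choice of the minimum point.* Let $S=\{y_1,\dots,y_\tau\}$. For $0<h\le\delta$, let $S_h=P\cup\{y\in S:r(y)\ge h\}$. Every point of $S_h$, except possibly $y_\tau$, was first queried at a time $t\le(B/h^2)^{1/a}$. Also $\tau-1\le(B/\varepsilon)^{1/a}$. Therefore
$$|S_h|\le Ch^{-2/a},\qquad|S|\le C\varepsilon^{-1/a}.$$
We claim that some $x^*\in D$ has both of the following properties.

- (i) Its distance from every line through two distinct points of $S$ is at least $4\varepsilon$.
- (ii) For every $h=\delta2^{-j}$, $j\ge0$, its distance from every line through a point of $S_{h/2}$ and a different point of $S_{h^2/4}$ is at least $41h$.

The points within distance $w$ of a line occupy at most a fraction $C(w/\rho)^k$ of $D$, as one sees by projecting the line onto $\Pi$. Moreover, $\rho^{-k}\le Cn\le C\delta^{-2/a}$. The total excluded fraction is therefore at most
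$$C\delta^{-2/a}\Big(\varepsilon^{k-2/a}+\sum_{j\ge0}(\delta2^{-j})^{k-6/a}\Big)\le C\delta^{k-8/a}.$$
This is less than 1 for large $n$, which proves the claim.

*Interpolation of the values.* Define
$$F(x)=\inf_{y\in S,\ \lambda\ge0}\Big\{\lambda v(y)+\tfrac12\|x-x^*-\lambda(y-x^*)\|\Big\}.$$
This function is $\frac12$-Lipschitz, positively homogeneous about $x^*$, and at least $\varepsilon\|x-x^*\|/2$. Thus it is conic. To prove $F=v$ on $S$, it suffices to show that for $x,y\in S$ and $\lambda\ge0$,
$$v(x)-\lambda v(y)\le d/2,\qquad d:=\|x-x^*-\lambda(y-x^*)\|. \tag{11}$$
When $r(x)>0$, take $h=\delta2^{-j}$ with $h/2<r(x)\le h$.

For $x=y$, we need $\|x-x^*\|\ge2v(x)$. If $x\in P$, the distance is at least $3\rho$. Otherwise, (i) and (ii), applied to $x$ and a point of $P$, show that it is at least $\max\{4\varepsilon,41h\}$. Both bounds suffice.

For $x\ne y$, let $H$ be the distance from $x^*$ to the line $xy$. Then
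$$|1-\lambda|\le d/H,\qquad\|x-y\|\le2d/H. \tag{12}$$
The first inequality follows by projection onto the perpendicular from $x^*$ to this line. For the second, twice the area of the triangle $x^*xy$ equals $H\|x-y\|$ and is at most $d\|y-x^*\|\le2d$.

By (i) and (12), $\varepsilon(1-\lambda)\le d/4$. It remains to prove $r(x)^2-\lambda r(y)^2\le d/4$, and we may assume $r(x)>0$.

We first show that $H\ge20h$. If $y\in S_{h^2/4}$, this follows from (ii). Otherwise choose $p\in P$ with $\|y-p\|<h^2/4$, and note that $\|x-p\|>h/2$. Replacing $y$ by $p$ changes twice the area of the triangle by at most $h^2/2$. Hence
$$H\|x-y\|\ge41h\|x-p\|-h^2/2\ge40h\|x-p\|\ge20h\|x-y\|.$$
Since $r$ is 1-Lipschitz, (12) now gives
$$r(x)^2-\lambda r(y)^2\le|1-\lambda|h^2+2h\|x-y\|\le5hd/H\le d/4 .$$
This proves (11).

By (i), distinct queries lie on distinct rays. Condition (7) follows from (9) and (10). The lemma yields $\Delta_\tau(N)\ge v(y_\tau)>B\tau^{-a}$, a contradiction.

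**(b)** First query $p_0=0$. Stage $j\ge0$ uses $h=2^{-j}$ and starts from a queried point $p_j$ of error at most $2h$. Take an $h$-net in $X$ with at most $(3/h)^N$ points.

Call $p_j$ *accepted*, and likewise every net point queried in this stage whose value is at most $f(p_j)+h$. Query, once each, the net points within $3h$ of accepted points, until none remain. Each query has error at most $6h$.

Mark points along $[p_j,x^*]$, including the ends, with spacing at most $h$. By (2), their nearest net points have values at most $f(p_j)+h$. Consecutive ones are within $3h$ of each other, so all of them are queried. Thus the best query of the stage has error at most $h$ and can serve as $p_{j+1}$.

If query $t$ belongs to stage $j$, then $t\le2(3/h)^N$. Its error is therefore at most $6h\le36t^{-1/N}$. □

### 4.5. Proof of Theorem 4

**Lower bound.** Put $m=\lceil\sqrt T\rceil$ and $\delta=1/(6\sqrt m)$. Then $T\le m^2\le2T$. We choose orthonormal vectors $e_1,e_2,\dots$ one at a time and group them into consecutive blocks of size $m$. Once block $j$ is complete, let $q_j$ be the sum of its vectors divided by $\sqrt m$.

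Answer a new query $y$ as follows.

1. If some complete block has $\langle q_j,y\rangle<2\delta$, return $-q_j/2$.
2. Otherwise, choose the next vector $e_i$ orthogonal to all queries so far, including $y$, and return $-e_i/2$. Call $y$ a *fresh* query of the block containing $e_i$.

After the output $\hat x$ is known, complete the orthonormal system to $m^2$ vectors. Choose a unit vector $w$ orthogonal to these vectors, to all queries and to $\hat x$. The condition $N\ge3T+2$ permits all these choices.

Suppose that $y,y'$ are fresh queries of blocks $j$ and $j'\ge j+2$. Then $\langle q_{j+1},y\rangle=0$ and $\langle q_{j+1},y'\rangle\ge2\delta$, so $\|y-y'\|\ge2\delta$. Hence the fresh queries at distance less than $\delta$ from $\hat x$ belong to a set $J$ of at most two blocks. Put
$$x^*=3\delta\sum_{j=1}^mq_j+\frac14\sum_{j\in J}q_j+\frac w2 .$$
Then $\|x^*\|^2\le(1/2+\sqrt2/4)^2+1/4<1$.

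Let $g_t$ be the answer at $y_t$, and put $s_t=\langle g_t,y_t-x^*\rangle$. An answer of the first kind has $s_t\ge\delta/2$. A fresh answer has $s_t=\langle e_i,x^*\rangle/2>0$. If its block is in $J$, then $s_t\ge1/(8\sqrt m)\ge\delta/2$. Thus
$$s_t>0\ \text{ for all }t,\qquad s_t\ge\delta/2\ \text{ if }\|y_t-\hat x\|<\delta. \tag{13}$$

With $\lambda(x)=2\langle w,x^*-x\rangle$ and small $\nu>0$, define
$$F(x)=\tfrac16\Big(\delta\lambda(x)-\big\|x-x^*-\lambda(x)(\hat x-x^*)\big\|\Big)_++\nu\|x-x^*\|.$$
This function is conic, with Lipschitz constant at most $(2\delta+5)/6+\nu<1$. On $w^\perp$ it equals
$$\tfrac16(\delta-\|x-\hat x\|)_++\nu\|x-x^*\|.$$
Hence (13) gives (7) for small $\nu$. Distinct queries lie on distinct rays because $x^*\notin w^\perp$. By the lemma, the worst-case error is at least $F(\hat x)\ge\delta/6\ge T^{-1/4}/43$.

**Upper bound.** For $T<4$, output zero. Otherwise put $m=\lfloor\sqrt T\rfloor$. We use a lagging proximal centre, a device that also appears in [15]. Starting from $y_1=z_1=0$, perform $m^2$ steps
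$$y_{t+1}=\pi_X\Big(y_t-\frac{\nabla f(y_t)+y_t-z_t}m\Big),\qquad z_{t+1}=z_t+\frac{y_t-z_t}m .$$
Both sequences stay in $X$. Put
$$d_t=\|y_t-z_t\|,\qquad \Phi_t=\|y_t-x^*\|^2+\|z_t-x^*\|^2.$$
The two step directions have norms at most 3 and 2. Expanding the squares and using (1), we get
$$\Phi_{t+1}\le\Phi_t-\frac2m\big(f(y_t)-f^*+d_t^2\big)+\frac{13}{m^2}. \tag{14}$$
As $\Phi_1\le2$, it follows that $\sum_{t\le m^2}d_t^2\le7.5m$.

For $1\le k\le m^2-m$, define the observable quantities
$$\sigma_k=\frac1m\sum_{t=k}^{k+m-1}d_t,\qquad D_k=d_k+d_{k+m}+\sigma_k .$$
Output $\hat x=z_k$ for an index minimizing $D_k$. By the Cauchy–Schwarz inequality,
$$D_k\le\frac{3\sum_{t\le m^2}d_t}{m^2-m}\le\frac{17}{\sqrt m}.$$

For $k\le t\le k+m$ we have $\|z_t-z_k\|\le\sigma_k$. Hence $\|y_{k+m}-y_k\|\le D_k$, and
$$\Phi_k-\Phi_{k+m}\le4(D_k+\sigma_k)\le8D_k.$$
Summing (14) over this window gives
$$\frac1m\sum_{t=k}^{k+m-1}\big(f(y_t)-f^*\big)\le4D_k+\frac{6.5}m .$$
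The mean of $\|y_t-z_k\|$ over the window is at most $2\sigma_k$. Since $f$ is 1-Lipschitz,
$$f(\hat x)-f^*\le6D_k+\frac{6.5}m\le\frac{107}{\sqrt m}\le150\,T^{-1/4}.\qquad\square$$
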